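# Stable uniqueness of minimizers for a second order infinite horizon problem: the Hölder exponents 1/2 and 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizers on a half-line, with prescribed initial value and slope, of the energy $\int(\psi(w)-bw'^2+w''^2)\,dt$, $b>0$. The potential $\psi$ is a $C^s$ perturbation of a fixed smooth superquadratic function, and we assume that no constant has the minimal mean energy. For $0<s<1/2$ and for $s>3/2$ the minimizer is unique for an open dense set of such potentials. For $1/2\le s\le 3/2$ the potentials with more than one minimizer are dense. For $0<s<1/2$ and an open dense set of potentials, every minimizer becomes exactly periodic after a finite time.

## 1. Introduction

Second order variational problems on unbounded intervals describe equilibria of materials which form periodic patterns [3, 7]. The structure of their minimizers was investigated in [7, 9, 10, 16]. This paper is concerned with the standard integrands of this theory,
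$$f_\psi(w,p,r)=\psi(w)-bp^2+r^2, \tag{1.1}$$
where $b>0$ is fixed and the potential $\psi$ is continuous.

For $v\in W^{2,1}_{loc}([0,\infty))$ put $X_v=(v,v')$. The minimal mean energy is
$$\mu(\psi)=\inf_v\ \liminf_{T\to\infty}T^{-1}\int_0^Tf_\psi(v,v',v'')\,dt .$$
We call $v$ *$\psi$-minimal* if $X_v$ is bounded and, on every bounded interval, $v$ minimizes the integral of $f_\psi$ among functions with the same values of $X$ at the end points. We say that $v$ *starts at* $X_v(0)$.

Zaslavski [16] proved that the minimal function starting at a given $x\in\mathbb R^2$ is unique for all $f$ in a countable intersection of open dense subsets of a large space of integrands $f(w,p,r)$. He proved the same for pairs $(x,f)$. Such results do not tell us whether uniqueness survives a small error in the integrand. *Can the countable intersection be replaced by one open dense set?* We answer this question for the integrands (1.1), when only the potential is perturbed. The answer depends on the smoothness of the perturbation, and it changes twice.

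Fix $\psi_0\in C^\infty(\mathbb R)$ with $\psi_0(w)\ge a_1|w|^\alpha-a_2$, where $a_1>0$ and $\alpha>2$. For $s\ge0$ let $C^s$ be the Banach space of functions on $\mathbb R$ with bounded continuous derivatives up to order $[s]$, the last of which is Hölder continuous with exponent $s-[s]$ if $s$ is not an integer. Denote its norm by $\|\cdot\|_s$ and set
$$\mathcal P_s=\{\psi\in\psi_0+C^s:\ \mu(\psi)<\min\psi\}. \tag{1.2}$$
The inequality in (1.2) is the condition of Leizarowitz and Mizel [7]. It says that no constant is optimal. The set $\mathcal P_s$ is open, since $|\mu(\psi)-\mu(\psi')|\le\|\psi-\psi'\|_0$. It is nonempty, since a small slow oscillation shows that (1.2) holds whenever $\psi$ is constant near a global minimum point.

Let $\mathcal F$ be the set of $(x,\psi)\in\mathbb R^2\times\mathcal P_s$ such that exactly one $\psi$-minimal function starts at $x$, and let $\mathcal F_x=\{\psi:(x,\psi)\in\mathcal F\}$. Our main results, proved in Sections 6–8, are as follows.

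**Theorem 1.1.** *Let $0<s<1/2$ or $s>3/2$. For each $x\in\mathbb R^2$ the set $\mathcal F_x$ contains an open dense subset of $\mathcal P_s$. Moreover, $\mathcal F$ contains an open dense subset of $\mathbb R^2\times\mathcal P_s$.*

**Theorem 1.2.** *Let $1/2\le s\le3/2$. For each $x\in\mathbb R^2$ the set $\mathcal P_s\setminus\mathcal F_x$ is dense in $\mathcal P_s$.*

**Theorem 1.3.** *Let $0<s<1/2$. For each $\psi$ in an open dense subset of $\mathcal P_s$ there is a periodic function $w_\psi$ such that every $\psi$-minimal function coincides, for all large $t$, with a translate of $w_\psi$. The maximum and the minimum of $w_\psi$ are locally constant functions of $\psi$.*

By contrast, for $s\ge1$ an eventually periodic minimal function is periodic (Lemma 7.1; see [10] for smooth integrands).

We do not decide whether $\mathcal F_x$ is dense in $\mathcal P_s$ for $1/2\le s\le3/2$. In the closure of the smooth potentials, however, uniqueness is generic and never stable below the exponent $3/2$.

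**Corollary 1.1.** *Let $0\le s<3/2$ and $x\in\mathbb R^2$. In the closure of $\mathcal P_2$ in $\mathcal P_s$, the potentials belonging to $\mathcal F_x$ form a dense $G_\delta$ set with empty interior.*

The two exponents have a simple origin. A minimal function is determined by its turning values. Near a turning value $z$, the time which it spends at the level $w$ is proportional to $|z-w|^{-1/2}dw$. Hence the energy depends on $z$ through an integral of $\psi$ of order $1/2$, and has $s+1/2$ derivatives. With fewer than one derivative, a cusp can trap a turning value. With more than two, minima can be nondegenerate. In between, we show that turning values can always be moved, and that they can be forced to jump.

The closest earlier work is [16]. Its perturbations depend on both $w$ and $w'$, so it does not give even the density of $\mathcal F_x$. Open and dense hyperbolicity of Aubry sets is known for $C^2$ perturbations of first order Lagrangians on surfaces [5]; see also the recent preprint [17]. Generic uniqueness for smooth finite horizon control problems is studied in [2]. These results use a linearized flow, whereas for $3/2<s<2$ our Euler–Lagrange equation need not even be Lipschitz.

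We borrow several ideas. The reduction to turning values is due to van den Berg and Vandervorst [1], and the substitution $|v'|^{3/2}$ is that of Peletier and Troy [12]. Cutting and pasting of phase curves was used in [10, 13]. Section 5 adapts Mañé's genericity argument [8]. Trapping by cusps is familiar in ergodic optimization [4, 15], and the exclusion of a point in Section 8 is in the spirit of Mather [11]. The gain of half a derivative under fractional integration goes back to Hardy and Littlewood [6].

## 2. Preliminaries

Given $\psi$, put $W=\psi-\mu(\psi)$ and
$$J(T_1,T_2,v)=\int_{T_1}^{T_2}\big(v''^2-bv'^2+W(v)\big)\,dt .$$
We call $J$ the *cost*. For $\psi\in\mathcal P_s$ we have $\min W>0$.

The integrands $f_\psi$ belong to the space considered in [16], and we use the following facts from that paper. Part (i) is [16, Propositions 1.1 and 2.4]. Part (ii) is due to [7]; see [16, (1.7)]. Part (iii) follows from [16, Propositions 2.7 and 2.8]. Part (iv) is the compactness argument in the proof of [16, Theorem 4.1].

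**Proposition 2.1.** *Let $\psi\in\psi_0+C^0$.*

(i) *At least one $\psi$-minimal function starts at each point. For every $\psi$-minimal $v$ the function $T\mapsto J(0,T,v)$ is bounded.*

(ii) *The least cost of joining two states in unit time is a continuous function of these states. There is a continuous $\pi:\mathbb R^2\to\mathbb R$ such that $J(T_1,T_2,v)\ge\pi(X_v(T_1))-\pi(X_v(T_2))$ for all $v$.*

(iii) *Given $M_0$, there is $M$ such that the following holds for all potentials uniformly close to $\psi$. One has $|X_v|\le M$ for every minimal $v$ with $|X_v(0)|\le M_0$, and for every periodic $v$ whose cost over a period is zero.*

(iv) *If $x_k\to x$, $\|\psi_k-\psi\|_0\to0$, and $v_k$ is $\psi_k$-minimal and starts at $x_k$, then a subsequence converges in $C^1_{loc}$ to a $\psi$-minimal function.*

Let $x=(y,p)$, $z\ne y$ and $p(z-y)\ge0$. A *lap* with *data* $q=(x,z)$ is a $W^{2,2}$ function on an interval of arbitrary length which goes from the state $x$ to the state $(z,0)$, and whose derivative does not vanish in the interior. Its *length* is $\ell=|z-y|$. The lap is *full* if $p=0$, and then we write $q=(y,z)$. Whenever $x$ or $q$ varies, we keep $\operatorname{sign}p\in\{-1,0,1\}$ fixed.

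For a positive continuous $W$ let $S_W(q)$ be the infimum of the costs of laps with data $q$. By time reversal, $S_W(y,z)=S_W(z,y)$. When $W=\psi-\mu(\psi)$ we also write $S^\psi$ or $S$.

For any function $g$ put $g_q(\xi)=g(y+(z-y)\xi)$, $0\le\xi\le1$. The substitution
$$v=y+(z-y)\xi,\qquad |v'|=\ell^{1/2}R(\xi)^{2/3}$$
turns the cost of a lap into $\ell^{1/2}$ times
$$\int_0^1\Big(\tfrac49R'^2-\beta R^{2/3}+VR^{-2/3}\Big)d\xi,\qquad R(0)=\lambda,\quad R(1)=0, \tag{2.1}$$
where $\beta=b\ell$, $V=W_q$ and $\lambda=(p^2/\ell)^{3/4}$.

Put $\omega=\xi(1-\xi)$ if $\lambda=0$, and $\omega=1-\xi$ if $\lambda>0$. Let $E_\gamma(\omega)$ be the Banach space of $e\in C^2(0,1)$ such that $\omega^{j-\gamma}e^{(j)}$ is bounded for $j=0,1,2$.

**Proposition 2.2.** *Let $\beta\ge0$ and let $V\in C[0,1]$ be positive.*

(i) *The functional (2.1) has a unique minimizer $R$ among nonnegative $H^1$ functions, and $c\,\omega^{3/4}\le R\le C\omega^{3/4}$. As an element of $E_{3/4}(\omega)$, $R$ depends smoothly on $(\beta,V)$, and on $(\beta,\lambda,V)$ if $\lambda>0$.*

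(ii) *If $V\in C^\theta[0,1]$, $0<\theta<1/4$, and $R_*=(4V(1))^{3/8}(1-\xi)^{3/4}$, then on $[1/2,1)$*
$$|(R-R_*)^{(j)}|\le C(1-\xi)^{3/4+\theta-j},\qquad j=0,1,2 .$$

*Proof.* The Euler–Lagrange equation is
$$R''+\tfrac34\big(\beta R^{-1/3}+VR^{-5/3}\big)=0. \tag{2.2}$$
The function $\Omega=\omega^{3/4}$ satisfies $c\,\omega^{-5/4}\le-\Omega''\le C\omega^{-5/4}$. Thus small multiples of $\Omega$ are subsolutions and large multiples are supersolutions. Solving on smaller intervals and passing to the limit, we obtain a solution between them with the required boundary values. By (2.2) and one integration, $R\in E_{3/4}(\omega)$.

Every $e\in H^1_0$ is $O((\xi(1-\xi))^{1/2})$, so integration by parts shows that the first variation of (2.1) at $R$ vanishes in the direction $e$. The functional is strictly convex, so $R$ is its unique minimizer.

The left side of (2.2) is a smooth map from the open set $\{R\in E_{3/4}(\omega):\inf R/\Omega>0\}$ into $\omega^{-5/4}C_b(0,1)$. Its linearization is $e''-ge$ with $0\le g\le C\omega^{-2}$. Together with the boundary condition at $0$ when $\lambda>0$, this operator is an isomorphism. Indeed, it is injective by the maximum principle, and surjective because multiples of $\pm\Omega$ are barriers. The implicit function theorem completes the proof of (i).

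The function $R_*$ solves (2.2) with $\beta=0$ and $V$ replaced by $V(1)$. Hence on $[1/2,1)$ the difference $e=R-R_*$ satisfies
$$e''-ge=O((1-\xi)^{\theta-5/4}),\qquad 0\le g\le C(1-\xi)^{-2}.$$
Large multiples of $\pm(1-\xi)^{3/4+\theta}$ are barriers, which gives (ii) for $j=0$. The equation gives $j=2$, and integration gives $j=1$. □

Thus each $q$ has a unique *optimal lap*. Let $\Sigma(q,V)$ be $\ell^{1/2}$ times the minimum of (2.1), and put
$$K(q,V)=\ell^{1/2}R^{-2/3},\qquad \mathcal K=E_{-1/2}(\xi(1-\xi)),\qquad\langle K,V\rangle=\int_0^1KV\,d\xi .$$
Then $\Sigma$ and $K$ are smooth, the latter with values in $\mathcal K$, and
$$S_W(q)=\Sigma(q,W_q),\qquad D_V\Sigma(q,V)=\langle K(q,V),\cdot\,\rangle. \tag{2.3}$$
Along the optimal lap $v$ we have $dt=K\,d\xi$. So its *occupation measure* $\nu_q$ satisfies
$$\int\phi\,d\nu_q:=\int\phi(v(t))\,dt=\langle K(q,W_q),\phi_q\rangle .$$
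If $W\in C^\theta$ with $0<\theta<1/4$, then by Proposition 2.2(ii), as $\xi\to1$,
$$K(q,W_q)=\kappa\,\ell^{1/2}(1-\xi)^{-1/2}+O\big((1-\xi)^{\theta-1/2}\big),\qquad\kappa=(4W(z))^{-1/4}. \tag{2.4}$$
This expansion may be differentiated once.

## 3. Auxiliary results

From now on $s>0$ and $\sigma=s+1/2$. Fix $0<\theta<\min\{s,1/4\}$ such that $(\sigma,\sigma+\theta]$ contains no integer, and put $\tau=\min\{\sigma+\theta,2\}$.

In this section $q$ ranges over a compact set of data with $|y|,|z|\le M$. The function $W$ ranges over a bounded subset of $C^s[-M-1,M+1]$ and is bounded below by a positive constant. Only this interval matters, so we cut off all functions outside it. The functions $W_q$ and their convex combinations lie in a compact subset of the positive cone of $C[0,1]$. Hence $\Sigma$, $K$ and their derivatives are bounded there, and all constants below are uniform.

Write $\Delta_hF(z)=F(z+h)-F(z)$ and $\Delta_h^2=\Delta_h+\Delta_{-h}$, where $h$ is small. On functions of $q$ these operators act on $z$.

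Let $\Lambda^\rho$ be the Hölder–Zygmund class [14]. It equals $C^\rho$ for nonintegral $\rho$. Functions in $\Lambda^1$ have second differences $O(|h|)$. Functions in $\Lambda^\sigma$ have increments $O(m_s(h))$, where $m_s(h)$ is $|h|^\sigma$, $|h|\log(1/|h|)$ or $|h|$ according as $s<1/2$, $s=1/2$ or $s>1/2$.

Define
$$\mathcal I_+g(z)=\int_{-M-1}^z\frac{g(w)\,dw}{\sqrt{z-w}},\qquad \mathcal I_-g(z)=\int_z^{M+1}\frac{g(w)\,dw}{\sqrt{w-z}} .$$
For given data, $\mathcal I$ means $\mathcal I_+$ if $z>y$ and $\mathcal I_-$ if $z<y$. Note that $\mathcal Ig$ is smooth wherever $g$ is smooth.

**Lemma 3.1.** *Let $g\in C^s$.*

(i) *For $K\in\mathcal K$ the function $q\mapsto\langle K,g_q\rangle$ belongs to $\Lambda^\sigma$, with norm at most $C\|K\|\,\|g\|_s$. In particular, $\mathcal I_\pm g\in\Lambda^\sigma$ on $[-M,M]$.*

(ii) *If $s\le3/2$ and $K=K(q,W_q)$, then*
$$\langle K,g_{(x,z+h)}-g_{(x,z)}\rangle=\kappa\,\Delta_h\mathcal Ig(z)+c_1h+O(\|g\|_s|h|^\tau),$$
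*where $c_1=O(\|g\|_s)$ does not depend on $h$.*

*Proof.* Let $\|g\|_s=1$ and take a Littlewood–Paley decomposition $g=\sum_{k\ge0}G_k$. Then $\|G_k^{(j)}\|_0\le C_j2^{k(j-s)}$ for $j\ge0$, and for $k\ge1$ a primitive of $G_k$ satisfies this bound with $j=-1$.

Put $d=\xi(1-\xi)$, and suppose that $|K|\le d^{\gamma-1}$ and $|K'|\le d^{\gamma-2}$, where $0<\gamma<1$. Estimating directly where $d<2^{-k}$ and integrating by parts elsewhere, we obtain
$$|\langle K,(G_k^{(j)})_q\rangle|\le C_j2^{k(j-s-\gamma)}. \tag{3.1}$$
Differentiation in $y$ or $z$ raises $j$ by one and multiplies $K$ by $1-\xi$ or $\xi$. Thus the derivatives of order $j$ of $\langle K,(G_k)_q\rangle$ are $O(2^{k(j-s-\gamma)})$. By the standard characterization of Hölder–Zygmund classes, the sum over $k$ belongs to $\Lambda^{s+\gamma}$. The case $\gamma=1/2$ is (i).

For (ii), use (2.4) to write
$$K=K_0+K_1+\kappa\ell^{1/2}(1-\xi)^{-1/2},$$
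where $K_0\in\mathcal K$ vanishes near $\xi=1$ and $K_1$ satisfies the above bounds with $\gamma=1/2+\theta$. The contribution of $K_1$ belongs to $\Lambda^{\sigma+\theta}$. Each derivative in $z$ multiplies $K_0$ by $\xi$, and $\xi K_0$ has an integrable derivative. So (3.1) holds for these terms with $\gamma=1$, and the contribution of $K_0$ belongs to $\Lambda^{s+1}\subset\Lambda^{\sigma+\theta}$ as a function of $z$. Both contributions therefore have increments $c_1h+O(|h|^\tau)$.

The contribution of the last term at $z'=z+h$ is
$$\kappa\,(\ell/|z'-y|)^{1/2}\big(\mathcal Ig(z')+\text{a smooth function of }z'\big).$$
Expand the smooth factors and use $|h|m_s(h)=O(|h|^\tau)$. □

Fix an odd $\chi\in C_c^\infty(\mathbb R)$ with $\int_0^\infty\chi'(u)u^{-1/2}du=1$, and put
$$\phi_{\zeta,\eta}(w)=\eta^{1/2}\chi((w-\zeta)/\eta).$$

**Proposition 3.1.** (i) *If $s\le3/2$, then*
$$\Delta_hS_W(q)=\kappa\,\Delta_h\mathcal IW(z)+c_1h+O(|h|^\tau),$$
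*where $c_1$ is bounded and does not depend on $h$.*

(ii) *If $s<1/2$ and $\tilde W=W+g$, then*
$$\Delta_h(S_{\tilde W}-S_W)(q)=\kappa\,\Delta_h\mathcal Ig(z)+O\big(\|g\|_0|h|^\sigma+\|g\|_s|h|^\tau\big).$$

(iii) *If $s>1/2$, then $S_W$ is $C^1$ in $q$, and $\nabla_qS_W(q)$ is $C^1$ in $W\in C^s$. If $s>3/2$, this gradient is $C^1$ jointly in $(q,W)$. As $\eta\to0$, the derivative of $\partial_zS_W(q)$ in the direction $\phi_{\zeta,\eta}$ tends to $\kappa$ if $z=\zeta$. It tends to $0$ uniformly on each set $|z-\zeta|\ge\delta>0$.*

*Proof.* Let $q'=(x,z+h)$, and let $(q_t,V_t)$ be the segment from $(q,W_q)$ to $(q',W_{q'})$. By (2.3),
$$\Delta_hS_W=\int_0^1\big[h\,\partial_z\Sigma(q_t,V_t)+\langle K(q_t,V_t),W_{q'}-W_q\rangle\big]\,dt. \tag{3.2}$$
The segment has length $O(|h|^{\min\{s,1\}})$. By Lemma 3.1(i), replacing $(q_t,V_t)$ by $(q,W_q)$ causes an error
$$O\big(|h|^{\min\{s,1\}}m_s(h)\big)=O(|h|^\tau).$$
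Now (i) follows from Lemma 3.1(ii).

For (ii), subtract the identities (3.2) for $\tilde W$ and $W$. The corresponding values of $\partial_z\Sigma$ and of $K$ differ by $O(\|g\|_0)$. By Lemma 3.1(i), the difference equals
$$\langle K(q,W_q),g_{q'}-g_q\rangle+O\big(\|g\|_0|h|^\sigma+\|g\|_s|h|^{s+\sigma}\big).$$
Apply Lemma 3.1(ii) again.

For $s>1/2$ put $B(q;K,g)=\nabla_q\langle K,g_q\rangle$, with $K$ held fixed. By Lemma 3.1(i), $B$ is a bounded bilinear map from $\mathcal K\times C^s$ into the continuous functions of $q$, and into the $C^1$ functions if $s>3/2$. Identity (3.2) and its analogues for the other components of $q$ give
$$\nabla_qS_W(q)=\partial_q\Sigma(q,W_q)+B(q;K(q,W_q),W).$$
For $s>3/2$ the map $(q,W)\mapsto W_q\in C[0,1]$ is $C^1$. This proves the regularity assertions.

The derivative of $\partial_zS_W$ in a smooth direction $\phi$ is $\langle\xi K,(\phi')_q\rangle+O(\|\phi\|_0)$. For $\phi=\phi_{\zeta,\eta}$ and $z=\zeta$, it tends to $\kappa$ by (2.4) and the normalization of $\chi$. For $|z-\zeta|\ge\delta$ it is $O(\eta^{1/2})$, because $\xi K$ is bounded away from $\xi=1$. □

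## 4. Turning values of minimal functions

**Lemma 4.1.** *Let $v$ be $\psi$-minimal. No function with the same end states as $v|_{[T_1,T_2]}$, defined on an interval of any length, has cost less than $J(T_1,T_2,v)$.*

*Proof.* Suppose that a function $u$, of duration $T_2-T_1-T$, has smaller cost. For large $L$, stretch the restriction of $v$ to $[T_2+1,T_2+1+L]$ in time by a factor $k\in[1/2,2]$. The cost becomes
$$j(k)=k^{-3}A_1-k^{-1}A_2+kA_3,\qquad A_i=O(L).$$
By Proposition 2.1, $j(1)\le C$ and $j(k)\ge-C$. Since $j''=O(L)$, taking $k=1\pm L^{-1/2}$ gives $j'(1)=O(L^{1/2})$. Hence $j(1+T/L)-j(1)\to0$ as $L\to\infty$.

Follow $u$, then the piece stretched by $k=1+T/L$, with a connection of unit duration before and after this piece. This gives a competitor for $v$ on $[T_1,T_2+L+2]$ of the same duration. By Proposition 2.1(ii), the connections change the cost by $o(1)$. For large $L$ this contradicts minimality. □

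**Proposition 4.1.** *Every $(x,\psi)\in\mathbb R^2\times\mathcal P_s$ has a neighborhood (with $\operatorname{sign}p$ fixed) in which the following holds. Each minimal function is a succession of optimal laps of alternating directions, with data*
$$q_0=(x,z_1),\quad q_1=(z_1,z_2),\quad q_2=(z_2,z_3),\ \dots$$
*in a fixed compact set. Within this neighborhood, each $z_n$ is continuous under the convergence in Proposition 2.1(iv).*

*Proof.* Let $v$ be minimal, with $|X_v|\le M$. If $v$ were eventually monotone, then $\int_0^\infty v'^2dt$ would be finite and $J(0,T,v)\to\infty$. So $v'$ has arbitrarily large zeros. By Lemma 4.1, $v$ has no interval of constancy, and its restriction to each component of $\{v'\ne0\}$ is an optimal lap.

For full laps in $[-M,M]$ we have, uniformly,
$$S(y,z)=(c(z)+o(1))\,\ell^{1/2}\quad\text{as }\ell\to0, \tag{4.1}$$
$$|S(y,z+h)-S(y,z)|\le C(|h|/\ell)^\theta|h|^{1/2}\quad\text{for }|h|\le\ell/2. \tag{4.2}$$
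Here $c(z)>0$ is the minimum of (2.1) for $\beta=\lambda=0$ and $V\equiv W(z)$. Relation (4.1) follows from Proposition 2.2. For (4.2), rescale the lap to unit length and use (3.2) and Lemma 3.1(i), with $s$ replaced by $\theta$.

We claim that for small $h_0>0$ the following is impossible: $[t_1,t_2]$ carries a full lap of length $\ell$, $t_3>t_2$ is a zero of $v'$, and the oscillation of $v$ on $[t_2,t_3]$ is at most $\min\{\ell,h_0\}$.

Suppose that this occurs. Put $h=|v(t_3)-v(t_2)|$ and $c=c(v(t_2))$, and let $\ell_j$ be the lengths of the laps in $[t_2,t_3]$. By (4.1), for any $\epsilon>0$ and small $h_0$,
$$J(t_2,t_3,v)\ge(c-\epsilon)\sum_j\ell_j^{1/2}\ge(c-\epsilon)h^{1/2},\qquad J(t_2,t_3,v)>0 .$$
Replace $v$ on $[t_1,t_3]$ by one optimal lap, or delete this piece if $v(t_1)=v(t_3)$. Fix $\delta$ with $C\delta^\theta<\frac12\min c(\cdot)$. If $h\le\delta\ell$, the cost decreases by (4.2). If $\delta\ell<h\le\ell$, then $\ell\le h_0/\delta$, and the cost decreases by (4.1), because
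$$(c+\epsilon)(\ell+h)^{1/2}<(c-\epsilon)(\ell^{1/2}+h^{1/2})$$
for small $\epsilon$. This contradicts Lemma 4.1. The claim also holds with time reversed.

It follows that each full lap is immediately followed by another, and that the shorter of the two has length greater than $h_0$. Hence consecutive zeros of $v'$ are at least $h_0/M$ apart.

Two consecutive laps with the same direction would form a minimizer of (2.1) vanishing at an interior point, contrary to Proposition 2.2. So $v'$ changes sign at each positive zero. This fact and the uniform separation of zeros give the continuity of $z_n$. For $p\ne0$, the first lap has length bounded below in a small neighborhood, by Proposition 2.1(iv). □

The *turning values* $z_n$ determine $v$. If $p=0$, we also count $z_0=y$ as a turning value.

A full lap followed by its reversal is closed, so $S(y,z)\ge0$ by Proposition 2.1(ii). The zeros of $S$ give periodic functions of zero cost. By Proposition 2.1(iii) and (4.1), they lie in a compact set of data, locally uniformly in $\psi$. Zeros exist, since $\sum_nS(q_n)<\infty$.

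Call $\psi$ *simple* if $S^\psi$ has exactly one zero $\bar q=(a,A)$ with $a<A$. The next lemma uses a device of [9].

**Lemma 4.2.** *Simple potentials are dense in $\mathcal P_s$.*

*Proof.* Choose a zero $(a,A)$ of least length. Add to $\psi$ a small smooth $\phi\ge0$ which vanishes exactly on $[a,A]$. This does not change $\mu$. It strictly increases $S(y,z)$ unless $[y,z]\subset[a,A]$. □

Let $\psi$ be simple. Denote by $P(x)=P^\psi(x)$ the infimum of the costs of finite chains of laps from the state $x$ to $(a,0)$ or $(A,0)$. Put $P(z)=P((z,0))\ge0$.

From now on we order the entries of $q_n$, $n\ge1$, increasingly. For a minimal function, $S(q_n)\to0$, so $q_n\to\bar q$. For large $n$ we can therefore pass between $z_n$ and either of $a,A$, in both directions, at cost $o(1)$. By Lemma 4.1,
$$P(x)=\sum_{k\ge0}S(q_k),\qquad P(z_n)=\sum_{k\ge n}S(q_k). \tag{4.3}$$
Consequently $P(z_n)$ strictly decreases as long as $z_n\notin\{a,A\}$, and these turning values are distinct. Once $z_n\in\{a,A\}$, the function is periodic from then on. Since directions alternate, it reaches $A$ on an ascending lap and $a$ on a descending lap.

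## 5. A generic uniqueness result

Call an open set $\mathcal O\subset\mathcal P_s$ *regular* if its elements are simple and, for some $\gamma>0$, the following hold locally uniformly in $\psi,\psi'\in\mathcal O$:
$$c|q-\bar q_\psi|^\gamma\le S^\psi(q)\le C|q-\bar q_\psi|^\gamma\quad\text{for }q\text{ near }\bar q_\psi, \tag{5.1}$$
$$|\bar q_\psi-\bar q_{\psi'}|^\gamma\le C\|\psi-\psi'\|_s^2. \tag{5.2}$$

**Theorem 5.1.** *Let $\mathcal O$ be regular and $x\in\mathbb R^2$. Then $\mathcal F_x\cap\mathcal O$ is dense in $\mathcal O$. Moreover, all minimal functions satisfy*
$$|q_n-\bar q|\le C\rho^n,\qquad n\ge1, \tag{5.3}$$
*with $\rho<1$, locally uniformly in $(x,\psi)$ (with $\operatorname{sign}p$ fixed).*

*Proof.* We work in a small ball. If $q_n$ is near $\bar q$, a single lap from $z_n$ to the opposite end of $[a,A]$ and (5.1) give $P(z_n)\le CS(q_n)$. The same holds otherwise, because $S(q_n)$ is then bounded below. By (4.3), $P(z_{n+1})\le(1-1/C)P(z_n)$. This and (5.1) prove (5.3).

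For $\phi\in C_c^\infty(\mathbb R)$ let $\bar\phi$ be the mean of $\phi$ with respect to $\nu_{\bar q}$. For a minimal $v$ starting at $x$ put
$$L_v(\phi)=\sum_{n\ge0}\int(\phi-\bar\phi)\,d\nu_{q_n}.$$
The map $q\mapsto K(q,W_q)\in\mathcal K$ is $\theta$-Hölder, so the terms are $O(\|\phi\|_1\rho^{\theta n})$. Thus $L_v(\phi)$ is continuous in $(\psi,v)$.

Let $\psi_t=\psi+t\phi$ and $m_t=\mu(\psi_t)-\mu(\psi)=O(t)$. By (2.3),
$$S^{\psi_t}(q)=S^\psi(q)+\int(t\phi-m_t)\,d\nu_q+O(t^2).$$
At $q=\bar q_\psi$ the left side is $O(t^2)$, by (5.1) and (5.2). Hence $m_t=t\bar\phi+O(t^2)$.

Follow the turning values of $v$ for $N$ steps, and then take one lap to the opposite entry of $\bar q_{\psi_t}$. For a suitable $N=O(\log(1/|t|))$, this last lap costs $O(t^2)$. Therefore
$$P^{\psi_t}(x)\le P^\psi(x)+tL_v(\phi)+O(t^2\log(1/|t|)),$$
uniformly in $\psi$ and $v$. So $t\mapsto P^{\psi_t}(x)$ is Lipschitz. Wherever it is differentiable, all minimal functions starting at $x$ have the same value of $L_v(\phi)$.

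Together with Proposition 2.1(iv), this shows that for each $j$ the potentials for which these values differ by less than $1/j$ form an open dense set. Apply Baire's theorem to all $j$ and to a countable family of $\phi$ which is dense in $C^1[-M,M]$. We obtain a dense set of potentials for which the functional $L_v$ does not depend on $v$.

It remains to show that $L_v$ determines $v$. Near a point $\zeta\notin\{a,A\}$, the functional $L_v$ is integration against the density of
$$\sum_n\Big(\nu_{q_n}-\frac{\nu_{q_n}(\mathbb R)}{\nu_{\bar q}(\mathbb R)}\,\nu_{\bar q}\Big).$$
For large $n$ the density of the $n$th term is $O(\rho^{\theta n})$ near $\zeta$. The density of $\nu_{q_n}$ is unbounded exactly at those ends of the lap where $v'=0$. Hence the total density is unbounded on a given side of $\zeta$ if and only if $\zeta$ is a turning value whose adjacent laps lie on that side.

So $L_v$ determines the turning values outside $\{a,A\}$, and which of them are maxima. Their order is that of decreasing $P$. If there are finitely many, the direction of the next lap determines whether it ends at $a$ or at $A$. If there are none, then either $p\neq0$ gives this direction, or $x\in\{(a,0),(A,0)\}$ and $v$ is periodic. Thus $v$ is determined. □

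To prove Theorem 1.1 it suffices to establish the following for every $x$, since the states with $p\ne0$ form an open dense set.

**(U)** *For a dense set of $\psi\in\mathcal P_s$, all pairs $(x',\psi')$ near $(x,\psi)$ with the same sign of $p$ belong to $\mathcal F$.*

## 6. Proofs of Theorems 1.1 and 1.3 for $s<1/2$

Here $\sigma<\tau<1$, so terms $O(h)$ may be absorbed in $O(|h|^\tau)$.

**Lemma 6.1.** *Let $\psi\in\mathcal P_s$, let $Q$ be a compact set of data, and let $\zeta_1,\dots,\zeta_k$ be distinct points, each with a prescribed sign. There exist $\phi\in C^s$ and $c,\delta,h_1>0$ with the following property. If $\epsilon>0$ is small and*
$$\|\tilde\psi-\psi-\epsilon\phi\|_s<\delta\epsilon, \tag{6.1}$$
*then*
$$\Delta_hS^{\tilde\psi}(q)\ge\Delta_hS^\psi(q)+c\epsilon|h|^\sigma,\qquad|h|\le h_1,$$
*for every $q\in Q$ such that $z=\zeta_i$ and $z-y$ has the sign prescribed for $\zeta_i$.*

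*Proof.* Consider a point $\zeta$ with sign $+$; the other case is its reflection. For $g(w)=(\zeta-w)_+^s$, scaling gives
$$\Delta_h\mathcal I_+g(\zeta)=-c_+h_+^\sigma+c_-(-h)_+^\sigma+O(h),$$
where
$$c_+=\int_0^\infty u^s\big(u^{-1/2}-(u+1)^{-1/2}\big)du,\qquad c_-=\int_0^\infty\big((u+1)^s-u^s\big)u^{-1/2}du .$$
Both constants are positive, and they are finite since $s<1/2$. Also, $\mathcal I_+$ maps $(w-\zeta)_+^s$ to a positive multiple of $(z-\zeta)_+^\sigma$. So for large $D$, the function $g+D(w-\zeta)_+^s$ gives increments at least $c_2|h|^\sigma-C|h|$, with $c_2>0$.

Cut this function off smoothly within distance $\eta$ of $\zeta$, and let $\phi$ be the sum of these functions over all the $\zeta_i$. Then $\|\phi\|_0\le D\eta^s$ and
$$\Delta_h\mathcal I\phi(\zeta_i)\ge c_2|h|^\sigma-C_\eta|h|,$$
with $c_2$ independent of $\eta$. Under (6.1), $|\mu(\tilde\psi)-\mu(\psi)|\le\epsilon(D\eta^s+\delta)$. Proposition 3.1(ii) gives
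$$\Delta_h(S^{\tilde\psi}-S^\psi)\ge\epsilon|h|^\sigma\big(\kappa c_2-CD\eta^s-C\delta-C_\eta|h|^{\tau-\sigma}\big).$$
Choose $\eta$ and $\delta$ small, and then $h_1$. □

*Proof of Theorem 1.3.* Let $\psi$ be simple. Apply Lemma 6.1 to $a$ with sign $-$ and $A$ with sign $+$. Changing one entry of $q$ at a time, we find on a fixed neighborhood of $\bar q$ that
$$S^{\tilde\psi}(q)-S^{\tilde\psi}(\bar q)\ge S^\psi(q)+c\epsilon|q-\bar q|^\sigma .$$
For small $\epsilon$ all zeros of $S^{\tilde\psi}$ with $y<z$ lie in this neighborhood. Hence $\bar q$ is the only one. The upper bound in (5.1) with $\gamma=\sigma$ follows from Proposition 3.1(i), and (5.2) is trivial. Thus the ball (6.1) is regular. By Lemma 4.2, the union $\mathcal O$ of all such balls is dense.

Let the potential belong to $\mathcal O$. Suppose that an ascending lap of a minimal function goes from a state $x'$ to $A+h$. The main term in Proposition 3.1(i) does not depend on the initial state. Therefore
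$$S(x',A+h)-S(x',A)=S(a,A+h)+O(|h|^\tau)\ge c|h|^\sigma-C|h|^\tau. \tag{6.2}$$
On the other hand, (4.3) gives $S(x',A+h)\le P(x')\le S(x',A)$. Hence $h=0$ as soon as $|h|$ is below a locally uniform bound. The same argument applies to descending laps ending near $a$. Since $q_n\to\bar q$, every minimal function is eventually periodic, with turning values $a$ and $A$. □

*Proof of (U) for $s<1/2$.* By Theorem 5.1 we may start with $\psi\in\mathcal O\cap\mathcal F_x$. Let $z_n^*$ be the turning values of its minimal function, and let $N\ge1$ be the first index with $z_N^*\in\{a,A\}$.

For $(x',\psi')$ near $(x,\psi)$, every minimal function has $z_n$ close to $z_n^*$ for $n\le N$. By (6.2), $z_N=z_N^*$, and the rest of the function is then determined. If $N=1$ we are done. Otherwise, by (4.3), the tuple $z=(z_1,\dots,z_{N-1})$ minimizes
$$F_{x',\psi'}(z)=S^{\psi'}(x',z_1)+\dots+S^{\psi'}(z_{N-1},z_N^*).$$

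Apply Lemma 6.1 to the distinct points $z_1^*,\dots,z_{N-1}^*$, giving maxima the sign $+$ and minima the sign $-$. Since $z^*$ minimizes $F_{x,\psi}$, we obtain on a fixed neighborhood of $z^*$
$$F_{x,\tilde\psi}(z)-F_{x,\tilde\psi}(z^*)\ge c\epsilon|z-z^*|^\sigma .$$
For small $\epsilon$, therefore, the minimal function starting at $x$ is unique throughout the ball (6.1), and its tuple is $z^*$.

Replacing $x$ by a nearby $x'$ changes the left side by $O(|z_1-z_1^*|^\tau)$, by Proposition 3.1(i). So it remains positive for $0<|z-z^*|\le h_2$, with some $h_2=h_2(\epsilon)>0$. For $(x',\psi')$ sufficiently close to $(x,\psi+\epsilon\phi)$, every minimal function has $|z-z^*|\le h_2$, and hence $z=z^*$. □

## 7. Proof of Theorem 1.1 for $s>3/2$

**Lemma 7.1.** *If $s\ge1$, every eventually periodic minimal function is periodic.*

*Proof.* A minimal $v$ is a $C^4$ solution of $2v''''+2bv''+W'(v)=0$. Hence
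$$2v'v'''-v''^2+bv'^2+W(v) \tag{7.1}$$
is constant. Let $\bar v$ be the periodic solution which agrees with $v$ for large $t$. It has the same constant. Suppose that $e=v-\bar v$ vanishes for $t\ge t_0>0$. It suffices to show that $e$ vanishes near $t_0$.

If $v'(t_0)\ne0$, this follows from uniqueness for the third order equation given by (7.1), which is locally Lipschitz.

Let $v'(t_0)=0$. Then $v''(t_0)\ne0$ by Proposition 2.2(i). Subtracting the two identities (7.1) gives, as $t\to t_0$,
$$|t-t_0|\,|e'''|\le(1+o(1))|e''|+C(|e'|+|e|).$$
The number $m=\sup|e''(t)|/(t-t_0)^2$, taken over a small interval to the left of $t_0$, is finite because $e\in C^4$. If the interval is small enough, then $|e'''|\le\frac32m|t-t_0|$ on it. Integration gives $m\le\frac34m$, so $m=0$. □

Now let $s>3/2$. By Proposition 3.1(iii), $S$ is $C^2$ in $q$.

**Lemma 7.2.** *The simple potentials for which $\nabla^2S(\bar q)$ is positive definite form an open, dense, regular set $\mathcal O$. On this set $\bar q$ and $\mu$ are $C^1$ functions of $\psi$.*

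*Proof.* Consider the equations $S=0$, $\nabla_qS=0$ for the function $\psi-m$, with unknowns $(q,m)$. At a solution, $\partial_mS=-\nu_q(\mathbb R)\ne0$. So the Jacobian is invertible exactly when $\nabla^2S$ is. Openness, regularity with $\gamma=2$, and the $C^1$ dependence follow from the implicit function theorem and Taylor's formula.

For density, let $\psi$ be simple and consider the same equations for
$$\psi+t_1\phi_{a,\eta}+t_2\phi_{A,\eta}-m .$$
By Proposition 3.1(iii), for small $\eta$ their Jacobian with respect to $(m,t_1,t_2)$ is invertible at $(\bar q,\mu(\psi),0)$. Hence the nearby solutions form a $C^1$ surface. Sard's theorem applies to its projection onto the $t$-plane, since the dimensions are equal.

For a small regular value $t$, all zeros of $S$ for the perturbed potential are nondegenerate. This property is open, so Lemma 4.2 provides a nearby simple potential which has it. □

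*Proof of (U) for $s>3/2$.* By Theorem 5.1 we may start with $\psi\in\mathcal O\cap\mathcal F_x$. Let $z^*=(z_n^*)_{n\ge1}\in l_\infty$ be its sequence of turning values. Near $(x,\psi,z^*)$ define a $C^1$ map with values in $l_\infty$ by
$$\mathcal G(x',\psi',z)_n=\partial_{z_n}\big[S^{\psi'}(q_{n-1})+S^{\psi'}(q_n)\big].$$
The sequences of minimal functions are zeros of $\mathcal G$. By Proposition 2.1(iv), Proposition 4.1 and (5.3), they form a compact subset of $l_\infty$ which depends upper semicontinuously on $(x',\psi')$.

Consequently, if $H=D_z\mathcal G(x,\psi,z^*)$ is invertible, the implicit function theorem gives uniqueness near $(x,\psi)$.

The matrix $H$ is symmetric and tridiagonal. Its quadratic form is the sum of the Hessians of the laps. A bounded tridiagonal matrix which is uniformly positive definite on $l_2$ is invertible on $l_\infty$, since the Neumann series shows that the entries of its inverse decay exponentially away from the diagonal. We distinguish two cases.

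*Case 1: some $z_n^*$ belongs to $\{a,A\}$.* By Lemma 7.1 the minimal function is periodic, and all full laps have the positive definite Hessian at $\bar q$. If $p>0$, then $x$ lies on the optimal lap from $a$ to $A$. Hence $S(x,z)-S(a,z)$ has a minimum at $z=A$, and
$$\partial_z^2S(x,A)\ge\partial_z^2S(a,A)>0 .$$
The case $p<0$ is symmetric. Thus $H$ is uniformly positive definite, and we are done.

*Case 2: no $z_n^*$ belongs to $\{a,A\}$.* Then the $z_n^*$ are distinct and accumulate only at $a$ and $A$. So each is at a positive distance from all the others.

The Hessians of the laps with $n\ge N$ are uniformly positive definite for some $N$. Adding a large constant to the first $N$ diagonal entries therefore makes $H$ invertible. It follows that $H$ is Fredholm of index zero, and that its range and the unit vectors $\mathbf e_1,\dots,\mathbf e_N$ together span $l_\infty$.

Put $\phi_k=\phi_{z_k^*,\eta}$. Since $|D\mu(\psi)\phi_k|\le\|\phi_k\|_0\to0$, Proposition 3.1(iii) shows that, as $\eta\to0$,
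$$D_\psi\mathcal G\,\phi_k\to2(4W(z_k^*))^{-1/4}\,\mathbf e_k\quad\text{in }l_\infty .$$
Fix a small $\eta$ and let $\psi_t=\psi+\sum_{k\le N}t_k\phi_k$. The map $(z,t)\mapsto\mathcal G(x,\psi_t,z)$ then has a surjective derivative at $(z^*,0)$. Its nearby zeros form a $C^1$ manifold of dimension $N$.

Apply Sard's theorem to the projection of this manifold onto $t\in\mathbb R^N$. We obtain arbitrarily small $t$ such that $D_z\mathcal G$ is invertible at every minimal sequence for $(x,\psi_t)$. By compactness and upper semicontinuity, this remains true for all potentials near $\psi_t$. By Theorem 5.1, some of them belong to $\mathcal F_x$, and for these the implicit function theorem applies.

This proves (U), and Theorem 1.1 follows. □

## 8. Proofs of Theorem 1.2 and Corollary 1.1

*Proof of Theorem 1.2.* Suppose that a ball $\mathcal O\subset\mathcal P_s$ with center $\psi$ is contained in $\mathcal F_x$. We take it so small that Proposition 4.1 applies. Then each $z_n$ is a function on $\mathcal O$ which is continuous for the uniform norm, and the directions of the laps are constant on $\mathcal O$.

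For $\psi'\in\mathcal O$ and $n\ge2$, the value $\zeta=z_n(\psi')$ minimizes
$$F(z)=S^{\psi'}(z_{n-1},z)+S^{\psi'}(z,z_{n+1}).$$
Both laps lie on the same side of $\zeta$. Suppose that $z_n$ is a maximum; minima are treated by reflection. Proposition 3.1(i) gives
$$0\le\Delta_hF(\zeta)=2\kappa\,\Delta_h\mathcal I_+\psi'(\zeta)+c_1h+O(|h|^\tau). \tag{8.1}$$
Adding the inequalities for $h$ and $-h$, we obtain the necessary condition
$$\Delta_h^2\mathcal I_+\psi'(\zeta)\ge-C|h|^\tau. \tag{8.2}$$

*Step 1: for $n\ge2$, the function $z_n$ is constant on $\mathcal O$.* Suppose first that $g$ is smooth, $\psi+g\in\mathcal O$, and $z_n(\psi+g)\ne z_n(\psi)$. Let $\zeta_0$ be the midpoint of these two values. For large $D$, the maximum of
$$\mathcal I_+\psi(z)-D(z-\zeta_0)^2$$
over the interval between them is attained at an interior point $\zeta$. Hence
$$\Delta_h^2\mathcal I_+\psi(\zeta)\le2Dh^2. \tag{8.3}$$

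There is $\phi\in C^s$ such that
$$|h|^{-\tau}\Delta_h^2\mathcal I_+\phi(\zeta)\to-\infty\quad\text{as }h\to0. \tag{8.4}$$
For $s<3/2$, take a smooth cutoff of $-(w-\zeta)_+^{s+\theta/2}$. Near $\zeta$ its image is a negative multiple of $(z-\zeta)_+^{\sigma+\theta/2}$, and $\sigma+\theta/2<\tau$. For $s=3/2$ we have $\tau=2$, and we take a smooth cutoff of $-(\zeta-w)_+^{3/2}$. In this case
$$(\mathcal I_+\phi)''(\zeta+h)=-\tfrac34\log(1/|h|)+O(1),$$
because $\int_0^1u^{-1/2}(u+|h|)^{-1/2}du=\log(1/|h|)+O(1)$.

For small $\epsilon>0$ the segment $\psi+\epsilon\phi+tg$, $0\le t\le1$, lies in $\mathcal O$. At its ends, $z_n$ lies on opposite sides of $\zeta$. So $z_n=\zeta$ at some point of the segment. Since $\mathcal I_+g$ is smooth, (8.3) and (8.4) contradict (8.2) at that point.

Thus $z_n(\psi+g)=z_n(\psi)$ for smooth $g$. The mollifications of any $g\in C^s$ converge uniformly to $g$ and have no larger $C^s$ norm. By continuity, $z_n$ is constant on $\mathcal O$.

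*Step 2: this is impossible.* Fix $n\ge3$ such that $\zeta=z_n$ is a maximum. By Step 1, the values $z_{n-1},z_n,z_{n+1}$ are the same for all potentials in $\mathcal O$.

Let $s>1/2$. Then $F$ is $C^1$, and $F'(\zeta)=0$ for all potentials in $\mathcal O$. For $\psi+t\phi_{\zeta,\eta}$, the change in $\mu$ is at most $C|t|\eta^{1/2}$. By Proposition 3.1(iii), if $\eta$ is fixed and small, then $F'(\zeta)\ge\kappa t$ for small $t>0$. This is a contradiction.

Let $s=1/2$. For each $\psi'\in\mathcal O$, inequality (8.1) gives $\Delta_{\pm h}\mathcal I_+\psi'(\zeta)\ge-C|h|$. The sum of these two increments is $O(|h|)$, because $\mathcal I_+\psi'\in\Lambda^1$. So each of them is $O(|h|)$.

Taking $\psi'=\psi$ and $\psi'=\psi+\epsilon\phi$, we conclude that $\Delta_h\mathcal I_+\phi(\zeta)=O(|h|)$ for every $\phi\in C^{1/2}$. But for a smooth cutoff $\phi$ of $(\zeta-w)_+^{1/2}$ we have
$$(\mathcal I_+\phi)'(\zeta+h)=-\tfrac12\log(1/|h|)+O(1).$$
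This is again a contradiction, and Theorem 1.2 is proved. □

*Proof of Corollary 1.1.* By mollification, both $\mathcal P_2$ and $\mathcal P_{3/2}$ are densely and continuously embedded in the space under consideration. Theorem 1.1 with exponent $2$ shows that uniqueness holds on a dense set. Theorem 1.2 with exponent $3/2$ shows that it fails on a dense set.

By Proposition 2.1(iv), the potentials for which any two minimal functions starting at $x$ differ by less than $1/j$ on $[0,j]$ form an open set. The intersection of these sets over all $j$ is the set of uniqueness. □

## References

[1] J.B. van den Berg and R.C. Vandervorst, *Second order Lagrangian Twist systems: simple closed characteristics*, Trans. Amer. Math. Soc., 354 (2002), 1393–1420.

[2] A. Bressan, M. Mazzola and K.T. Nguyen, *Generic uniqueness and conjugate points for optimal control problems*, arXiv:2501.10572.

[3] B.D. Coleman, M. Marcus and V.J. Mizel, *On the thermodynamics of periodic phases*, Arch. Rational Mech. Anal., 117 (1992), 321–347.

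[4] G. Contreras, *Ground states are generically a periodic orbit*, Invent. Math., 205 (2016), 383–412.

[5] G. Contreras, A. Figalli and L. Rifford, *Generic hyperbolicity of Aubry sets on surfaces*, Invent. Math., 200 (2015), 201–261.

[6] G.H. Hardy and J.E. Littlewood, *Some properties of fractional integrals. I*, Math. Z., 27 (1928), 565–606.

[7] A. Leizarowitz and V.J. Mizel, *One dimensional infinite horizon variational problems arising in continuum mechanics*, Arch. Rational Mech. Anal., 106 (1989), 161–194.

[8] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity, 9 (1996), 273–310.

[9] M. Marcus and A.J. Zaslavski, *The structure of extremals of a class of second order variational problems*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 16 (1999), 593–629.

[10] M. Marcus and A.J. Zaslavski, *The structure and limiting behavior of locally optimal minimizers*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 19 (2002), 343–370.

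[11] J.N. Mather, *Non-existence of invariant circles*, Ergodic Theory Dynam. Systems, 4 (1984), 301–309.

[12] L.A. Peletier and W.C. Troy, "Spatial Patterns: Higher Order Models in Physics and Mechanics," Birkhäuser, Boston, 2001.

[13] M.A. Peletier, *Generalized monotonicity from global minimization in fourth-order ordinary differential equations*, Nonlinearity, 14 (2001), 1221–1238.

[14] H. Triebel, "Theory of Function Spaces," Birkhäuser, Basel, 1983.

[15] G. Yuan and B.R. Hunt, *Optimal orbits of hyperbolic systems*, Nonlinearity, 12 (1999), 1207–1224.

[16] A.J. Zaslavski, *Generic uniqueness of minimizers for a class of infinite horizon variational problems arising in continuum mechanics*, Adv. Differential Equations, 10 (2005), 1183–1200.

[17] *$C^2$-generic periodicity and hyperbolicity of Aubry sets*, preprint, arXiv:2612.20702, 2026.
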